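# Paired Windows Remove Second-Order Risk Bias in a Stationary Gaussian Factor Model with Drifting Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimized portfolios tend to be riskier than their own risk models predict. The standard corrections for this second-order risk assume constant factor loadings, which is untenable over long histories. We propose to measure risk with a flat or nearly flat window, and to optimize, with linear shrinkage, on the tail sums of that window. We analyze this pairing in a Gaussian model with $N$ assets, a fixed number of factors of arbitrary strengths, and constant factor and idiosyncratic covariances. The loadings drift as an unknown stationary process, i.i.d. across assets and no faster than a diffusion on a time scale of $N$ days. For a history of $T$ days with $T^{2/3}\le N=O(T)$ and at most $N/2$ linear constraints, the next day's true variance equals the measured variance times a number $\gamma$, up to a vanishing relative error. This number does not depend on the factors or their drift, and it can be read from the data. The corrected volatility ratio therefore tends to one. Under general convex constraints, the ratio of expected true to expected measured variance lies asymptotically between one and $\gamma$. In a one-factor instance of the same model, Long-History PCA with any fixed number of components and a scalar residual variance has a volatility ratio of order $\sqrt N$.

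**Keywords:** Factor Model, Time-Varying Loadings, Minimum Variance Portfolio, Long-History PCA, Second-Order Risk

## 1 Introduction

A portfolio optimizer favors the directions in which a covariance estimate happens to understate risk. The resulting gap between predicted and actual volatility is called second-order risk (SOR) bias. A longer history reduces sampling error, but it also lets the optimizer hedge with exposures that have since changed.

Anderson, Kim and Ryu (2025) address this conflict with Long-History PCA (LH-PCA). In their U.S. sample, moving from 250 to 1500 days lowers the bias statistic of the global minimum variance portfolio (GMVP) from 3.76 to 2.84. The ideal value is one. Their consistency theorem uses the norm $N^{-1}\|\cdot\|_F$, in which any two precision matrices with bounded eigenvalues are $O(N^{-1/2})$ apart, so it does not determine the bias. This leaves three questions. How large is SOR when loadings drift? Does a longer history reduce it? Can it be removed without knowing the law of the drift?

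We answer these questions for portfolios built from two linked windows. The *risk window* measures the variance of the portfolio. The *optimization window* consists of the tail sums of the risk window. In the leading case, one optimizes with linearly declining weights and measures risk with equal weights on the same $T$ days.

Theorem 6 shows that, under linear constraints,
$$
\text{true variance on the next day}=\gamma\times\text{variance over the risk window}\times(1+o(1))
$$
with probability tending to one faster than any power of $N$. The model is Gaussian and stationary, with constant factor and idiosyncratic covariances, at most diffusive drift, and $T^{2/3}\le N=O(T)$. The factors may be strong, narrow, or too weak to detect. The drift need not be small, Markov, or reversible in time.

The number $\gamma$ is the same as in a market with no factors at all. **Once the windows are paired, drift contributes nothing to the limiting bias.** Moreover, $\gamma$ is estimated by one quadratic form in the latest return, and for flat risk windows it decreases as the history lengthens.

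Two further results put this in context. For long-only and other convex constraints, the same $\gamma$ bounds the bias in expectation. For Ornstein–Uhlenbeck betas, the dynamics used in the simulations of Anderson et al. (2025), Theorem 8 shows that LH-PCA with a fixed number of components and a scalar residual variance has unbounded bias at every fixed ratio $T/N$.

## 2 Related literature

For a constant covariance matrix, Shepard (2009), Basak et al. (2009) and El Karoui (2013) correct the predicted risk of sample-optimized portfolios. The closest result to ours is that of Rubio et al. (2012). They consistently estimate out-of-sample performance under weighted sampling and linear shrinkage, for a fixed cross-sectional covariance matrix of bounded norm. Atanasov et al. (2024) estimate the risk of ridge regression under separable temporal dependence. Goldberg et al. (2022) and Gurdogan and Shkolnik (2024) correct the eigenvectors of strong factors with constant loadings.

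Under changing covariances, Bates et al. (2013) prove consistency of estimated factors with unstable loadings, and Ding and Zheng (2022) estimate the unconditional covariance matrix of a BEKK model. Bongiorno et al. (2021) show empirically that nonstationarity limits static eigenvalue corrections. Brock and Nagler (2026) bound the excess risk of weighted estimators under drift, and Djogbenou (2026) selects windows for factor-augmented forecasts. We know of no published formula for the next-day risk of a high-dimensional optimized portfolio under nonvanishing loading drift of unknown law.

Several ingredients of our proofs are classical. The rank-one update of a least-squares criterion comes from recursive least squares (Haykin, 2002). Telescoping optimal values is standard in online learning (Kalai and Vempala, 2005). The tail-sum window is the equilibrium distribution of renewal theory (Feller, 1971). Step 6 of the main proof adapts Nirenberg's method of translations from elliptic regularity theory. Our contribution is the pairing and the proof that the resulting balance holds day by day in the presence of strong drifting factors.

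## 3 Problem Formulation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_H^2=v^\top Hv$. A constant $M\ge1$ is fixed throughout. The positive constants $c$ and $C$ depend only on $M$ and on the number of factors. The constant $C_p$ may also depend on $p$.

### 3.1 Preliminaries

Let $X_t\in\mathbb R^N$ be the return vector on day $t$. A *mandate* is a fixed, nonempty, closed convex set $\mathcal W\subset\mathbb R^N$ that excludes the origin. The GMVP has the mandate $\{w:\mathbf 1^\top w=1\}$. For $H\succ0$, put
$$
\mathcal J(H)=\min_{w\in\mathcal W}w^\top Hw,\qquad G(H)=U(U^\top HU)^{-1}U^\top ,
$$
where the columns of $U$ form an orthonormal basis of $V=\operatorname{span}(\mathcal W-\mathcal W)$. The matrix $G=G(H)$ satisfies $0\preceq G\preceq H^{-1}$ and $GHG=G$.

Suppose that a portfolio $w_t$ has predicted variance $\hat\sigma_t^2$, and that the true covariance matrix on the next day is $\Sigma_{t+1}$. The volatility ratio and the bias statistic over $\tau$ days are
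$$
\mathrm{VR}_t=\frac{(w_t^\top\Sigma_{t+1}w_t)^{1/2}}{\hat\sigma_t},\qquad
\mathrm{BS}=\Big(\frac1\tau\sum_{t=0}^{\tau-1}\frac{(w_t^\top X_{t+1})^2}{\hat\sigma_t^2}\Big)^{1/2}.
$$

### 3.2 Paired Windows

**Definition 1** (Paired-window forecast)**.** Choose weights $b_0,\dots,b_{T-1}\in[\frac1{MT},\frac MT]$ that sum to one, where $T\ge2$. Choose a fixed shrinkage target $\Gamma$ with $M^{-1}\mathbf I\preceq\Gamma\preceq M\mathbf I$. Define the mean age and the normalized tail sums by
$$
D=\sum_k kb_k,\qquad a_k=\frac1D\sum_{j>k}b_j .
$$
The two sample covariance matrices are
$$
A_t=\sum_{k=0}^{T-1}a_kX_{t-k}X_{t-k}^\top,\qquad B_t=\sum_{k=0}^{T-1}b_kX_{t-k}X_{t-k}^\top .
$$
Put $H_t=A_t+\Gamma$, $G_t=G(H_t)$ and $J_t=\mathcal J(H_t)$. The portfolio and its risk forecast are
$$
w_t=\arg\min_{w\in\mathcal W}w^\top H_tw,\qquad
\hat\sigma_t^2=\hat\gamma_t\,w_t^\top B_tw_t,\qquad
\hat\gamma_t=1+\frac{X_t^\top G_{t-1}X_t}{D}.
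$$

The forecast uses only the latest $T$ returns and requires no estimate of the number of factors. It can be reported as a single covariance matrix, $\hat\Sigma_t=(\hat\sigma_t^2/J_t)H_t$, whose optimal portfolio is $w_t$ and whose predicted variance is $\hat\sigma_t^2$. For the flat window $b_k=1/T$, we have $D=(T-1)/2$ and $a_k\propto T-1-k$.

**Remark 2** (Why tail sums)**.** In continuous time, draw an age $u$ from the risk window and an independent age $u'$ from its tail-sum window. Then $|u'-u|$ has the same law as $u'$, a classical property of reflected random walks (Feller, 1971). The data used to optimize are thus as far, in distribution, from the data used to measure risk as they are from the forecast date. This observation motivates the construction but is not used in the proofs.

### 3.3 A Pathwise Balance for the SOR Bias

Comparing coefficients gives the identity
$$
H_t+D^{-1}X_{t+1}X_{t+1}^\top=H_{t+1}+D^{-1}B_{t+1}.\tag{1}
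$$
Set $\Phi_t=\mathcal J(H_t+B_t/D)$. Identity (1) has a consequence that needs no probability model.

**Proposition 3** (Pathwise balance)**.** *For every mandate and every return sequence with $|X_t|^2\le MT$, there is $\epsilon\in[0,CT^{-1/2}]$ such that*
$$
\sum_{t=0}^{\tau-1}\frac{(w_t^\top X_{t+1})^2}{\hat\gamma_{t+1}}
\;\le\;(1-\epsilon)\sum_{t=0}^{\tau-1}w_t^\top B_tw_t+D(\Phi_\tau-\Phi_0)
\;\le\;\sum_{t=0}^{\tau-1}(w_t^\top X_{t+1})^2 .
$$
*The first inequality is an equality when $\mathcal W$ is affine.*

All proofs are in Section A of the Electronic Companion.

The boundary term is observable and stays bounded as $\tau$ grows. Proposition 3 therefore controls long-run averages even under volatility regimes and structural breaks. A statement about one particular day requires a model.

## 4 A Dynamic Factor Model with Drifting Loadings

### 4.1 Framework and Assumptions

For a fixed number $r$ of factors and all $t\in\mathbb Z$, let
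$$
X_t=\Lambda_tF_t+e_t,\qquad \Lambda_t=\bar\Lambda+\xi_t\in\mathbb R^{N\times r}.
$$

**Assumption 4** (Factor and idiosyncratic returns)**.** The $F_t$ are i.i.d. $\mathcal N(0,\mathbf I_r)$. The $e_t$ are i.i.d. $\mathcal N(0,\Psi)$, where $M^{-1}\mathbf I\preceq\Psi\preceq M\mathbf I$. The processes $F$, $e$ and $\xi$ are independent.

**Assumption 5** (Loading dynamics)**.**

(a) The matrix $\bar\Lambda$ is nonrandom, and $\|\bar\Lambda\|_F^2\le MN$.

(b) The rows $(\xi_{it})_{t\in\mathbb Z}$, $i=1,\dots,N$, are i.i.d. centered stationary Gaussian processes in $\mathbb R^r$, with
$$
\mathbf E|\xi_{it}|^2\le M,\qquad \mathbf E|\xi_{it}-\xi_{is}|^2\le M|t-s|/N .
$$

Given the loadings, the covariance matrix of $X_t$ is $\Sigma_t=\Lambda_t\Lambda_t^\top+\Psi$. All parameters may depend on $N$, and none is known to the forecaster.

There is no lower bound on the strength of a factor, and the columns of $\bar\Lambda$ may be sparse or collinear. Since $\Psi$ need not be diagonal, it can contain any number of further static weak factors. Part (b) admits Ornstein–Uhlenbeck loadings of fixed amplitude whose mean-reversion time is proportional to $N$. When $T$ is proportional to $N$, such drift by itself creates sample eigenvalues of order $N$. On the other hand, Anderson et al. (2025) allow non-Gaussian returns and variable factor and idiosyncratic volatilities, which Assumption 4 excludes.

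### 4.2 Theoretical Basis of Paired Windows

Let $G^\circ$ be the matrix $G_t$ computed from the idiosyncratic returns alone, and define
$$
\gamma=1+D^{-1}\,\mathbf E\operatorname{tr}(\Psi G^\circ).
$$
This number depends neither on $\bar\Lambda$ nor on the law of $\xi$.

**Theorem 6** (Second-order risk under drift)**.** *Let Assumptions 4 and 5 hold, and let $T^{2/3}\le N\le MT$.*

*(a) Suppose that $\mathcal W$ is an affine subspace of dimension at least $N/2$. For every day $t$ and every $p>0$, with probability at least $1-C_pN^{-p}$,*
$$
\Big|\frac{w_t^\top\Sigma_{t+1}w_t}{\gamma\;w_t^\top B_tw_t}-1\Big|\le N^{-1/70}
\qquad\text{and}\qquad
|\mathrm{VR}_t-1|\le N^{-1/70}.
$$

*(b) For every mandate and all $N\ge C$,*
$$
1-CN^{-1/6}\le\frac{\mathbf E\,w_t^\top\Sigma_{t+1}w_t}{\mathbf E\,w_t^\top B_tw_t}\le\gamma+CN^{-1/6}.
$$

*(c) We have $1\le\gamma\le1+\operatorname{tr}(\Psi\Gamma^{-1})/D$. For flat risk windows with $\Psi$, $\Gamma$ and $\mathcal W$ held fixed, $\gamma$ is nonincreasing in $T$.*

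Drift can raise the risk of the portfolio. The theorem says that the risk window registers this increase in the correct proportion. The remaining bias is due to idiosyncratic noise, and by part (c) a longer flat history reduces it. The exponent $1/70$ has not been optimized and is not a guide to finite-sample accuracy.

Stationarity and (1) give the relation in part (a) on average. The difficulty is to prove it on each day. A strong factor turns an exposure error of order $N^{-1/2}$ into a variance error of order $N^{-1}$, which is the entire variance of a diversified portfolio. For diffusive loadings, the direct Gaussian concentration bound is of order one and gives no information. We improve it by proving that no period of about $\sqrt T$ days carries a fixed share of the optimizer's objective.

### 4.3 Tuning Parameters

Call $(b,\Gamma,\mathcal W)$ a *design*. Because the exceptional probability in Theorem 6(a) is so small, the design can be chosen from the data.

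**Corollary 7** (Selection and backtesting)**.** *Fix at most $N^M$ designs that satisfy the hypotheses of Theorem 6(a), possibly with different history lengths, and let $\tau\le N^M$. On each test day, select a design by any rule based on past and current returns. With probability at least $1-C_pN^{-p}$:*

*(a) The selected design has $|\mathrm{VR}_t-1|\le N^{-1/70}$ on every test day.*

*(b) $\mathrm{BS}=(1+O(N^{-1/70}))\sqrt{\chi^2_\tau/\tau}$, where $\chi^2_\tau$ is a chi-square variable with $\tau$ degrees of freedom.*

*(c) On every test day, the design with the smallest forecast has a true volatility within a factor $1+O(N^{-1/70})$ of the smallest among the designs.*

The history length can therefore be chosen by minimizing $\hat\sigma_t$, with no holdout sample and no estimate of the speed of drift.

## 5 Comparison with Benchmarks

In this section the mandate is that of the GMVP, $r=1$, $\Psi=\mathbf I$, and $b_k=1/T$. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $B_t$, with eigenvectors $u_j$. We consider LH-PCA with a scalar residual variance:
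$$
\hat\Sigma^{\rm PCA}=\sum_{j\le K}\ell_ju_ju_j^\top+\hat\nu^2\Big(\mathbf I-\sum_{j\le K}u_ju_j^\top\Big),\qquad
\hat\nu^2=\frac1{N-K}\sum_{j>K}\ell_j .
$$
The variant with asset-specific residual variances is not analyzed here.

**Theorem 8** (Unbounded bias of LH-PCA)**.** *Let Assumptions 4 and 5 hold with $\operatorname{Cov}(\xi_{it},\xi_{is})=h^2e^{-\theta_0|t-s|/N}$ for fixed $h,\theta_0>0$. Suppose that, as $N\to\infty$,*
$$
\mathbf 1^\top\bar\Lambda/N\to\beta\ne0,\qquad |\bar\Lambda|^2/N\to c_0>\beta^2,\qquad T/N\to L\in(0,\infty).
$$
*For every fixed $K\ge1$, the true variance of the GMVP of $\hat\Sigma^{\rm PCA}$ converges in probability to a positive constant, and so does its $\mathrm{VR}_t^2/N$. In the same market, the paired-window GMVP has true variance $O_p(N^{-2/3})$, and its volatility ratio tends to one in probability.*

Replacing PCA by shrinkage is not enough if one flat window is used for both tasks. The next example has $N/T\to0$, so that the static correction $(1-N/T)^{-2}$ tends to one.

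**Proposition 9** (Bias without pairing)**.** *Let Assumption 4 hold with $T=\lfloor N^{3/2}\rfloor$ and*
$$
\Lambda_t=N^{-1/2}\big(\mathbf 1+g_1\cos(\pi t/T)+g_2\sin(\pi t/T)\big),
$$
*where $g_1$ and $g_2$ are independent standard Gaussian vectors. Then Assumption 5 holds. If $w$ is the GMVP of $B_t+\mathbf I$, then, with $x_0=4/(5\pi)$,*
$$
\frac{w^\top\Sigma_{t+1}w}{w^\top B_tw}\xrightarrow{p}\frac{2+x_0^2}{2-\frac72x_0^2}\approx1.16 .
$$

With paired windows, the corresponding ratio tends to one in this market, by Theorem 6(a) and (c).

## 6 Conclusion

In a stationary Gaussian factor model with at most diffusive drift, the risk of a linearly constrained shrinkage portfolio can be forecast consistently without estimating the factors or their dynamics. It suffices to optimize on the tail sums of the risk window and to apply one observable scalar correction. For flat risk windows, this correction decreases with the length of the history.

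The result concerns forecast accuracy, and we do not claim that the portfolio is optimal among all strategies. For volatility regimes and heavy tails we have only the pathwise balance of Proposition 3, under its bound on returns. For inequality constraints we have bounds rather than a daily formula. The method has not been tested on market data.

---

# Electronic Companion

## A Proofs

The bounds on $b_k$ give $D\asymp T$ and $a_k\asymp(T-1-k)/T^2$. We use these relations throughout.

### A.1 Proof of Proposition 3

Let $H\succ0$ have minimizer $w$ over $\mathcal W$. Let $Q\succeq0$ and $\rho=\|Q^{1/2}G(H)Q^{1/2}\|$. We first show that
$$
\frac{w^\top Qw}{1+\rho}\le\mathcal J(H+Q)-\mathcal J(H)\le w^\top Qw.\tag{2}
$$
The upper bound follows by evaluating the perturbed objective at $w$. For $v\in\mathcal W$, optimality of $w$ gives $\|v\|_H^2\ge\mathcal J(H)+\|v-w\|_H^2$. Since $v-w\in V$,
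$$
\|w\|_Q^2\le\big(\|v\|_Q+\sqrt\rho\,\|v-w\|_H\big)^2\le(1+\rho)\big(\|v\|_Q^2+\|v-w\|_H^2\big).
$$
These two inequalities give the lower bound. If $\mathcal W$ is affine and $Q=xx^\top$, the lower bound is attained at $v=w-G(H)x\,(x^\top w)/(1+\rho)$.

Apply (2) to $H_t$, first with $Q=X_{t+1}X_{t+1}^\top/D$ and then with $Q=B_t/D$. Using (1), we obtain
$$
\frac{(w_t^\top X_{t+1})^2}{\hat\gamma_{t+1}}\le D(\Phi_{t+1}-J_t)\le(w_t^\top X_{t+1})^2,\tag{3}
$$
$$
\frac{w_t^\top B_tw_t}{1+\rho_t}\le D(\Phi_t-J_t)\le w_t^\top B_tw_t,\qquad
\rho_t=\frac{\|H_t^{-1/2}B_tH_t^{-1/2}\|}{D}.\tag{4}
$$
The first inequality in (3) is an equality for affine mandates.

If $T-1-k\ge\sqrt T$, then $b_k\le C\sqrt T\,a_k$. The other days contribute at most $C\sqrt T$ to $\operatorname{tr}B_t$. Hence $B_t\preceq C\sqrt T\,H_t$ and $\rho_t\le CT^{-1/2}$. Now sum (3), write $\Phi_{t+1}-J_t=(\Phi_t-J_t)+(\Phi_{t+1}-\Phi_t)$, and use (4). ∎

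### A.2 Proof of Theorem 6

**Notation.** We may assume that $T$ is large. By stationarity we take $t=T$, so that the window consists of days $1,\dots,T$. We drop the subscript $T$ from $A,B,H,G,J,w$. Put
$$
Y_s=\Lambda_sF_s,\qquad \alpha_s=a_{T-s}\asymp(s-1)/T^2,\qquad \mathcal E=T^{-1/2}[e_1,\dots,e_T],
$$
with $\alpha_s=0$ for $s\le0$. The weights $\alpha_s$ are nondecreasing for $s\le T$. Define
$$
\omega=w/\sqrt J,\qquad R=\omega^\top\Sigma_{T+1}\omega,\qquad S=\omega^\top B\omega .
$$
Then $\|\omega\|_H=1$, $\|G\|\le M$, and $|v|^2\le M\|v\|_H^2$ for all $v$. Since $A\preceq CB$ and $\Gamma\preceq C\Psi$,
$$
R+S\ge c.\tag{5}
$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_pT^{-p}$ for every $p$. A random variable is *tame* if its $p$-th absolute moment is at most $C_pT^{Cp}$ for every $p\ge1$. The complement of a w.o.p. event contributes less than any power of $T^{-1}$ to each moment of a tame variable.

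We regard the data as a function of a standard Gaussian vector, and $\nabla$ denotes the gradient in that vector. Because $|\omega|$ and $\|G\|$ are bounded, the quadratic forms in $\omega$ and the gradients below are all tame.

We use two standard facts.

**(G1)** For a smooth function $f$ of a standard Gaussian vector and $p\ge2$,
$$
\|f-\mathbf Ef\|_{L^p}\le C\sqrt p\,\big\||\nabla f|\big\|_{L^p}
$$
(Pisier, 1986). Hence, if $|\nabla f|$ is tame and at most $CT^{-a}$ w.o.p., then $|f-\mathbf Ef|\le T^{-a'}$ w.o.p. for each fixed $a'<a$.

**(G2)** Let $\mathcal Z$ be an $n\times d$ standard Gaussian matrix and $Q$ a fixed matrix. With probability at least $1-2e^{-cn}$,
$$
\|\mathcal ZQ\|\le C\big(\sqrt n\,\|Q\|+\|Q\|_F\big).
$$
If $d\le n/4$, then with the same probability the least singular value of $\mathcal Z$ is at least $\sqrt n/4$ (Davidson and Szarek, 2001; Vershynin, 2018).

Steps 1 to 3 hold for every mandate. Steps 4 to 7 use the hypothesis of part (a).

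**Step 1: The optimizer's norm controls factor exposures.** Chi-square tail bounds, (G2) and a union bound show that the following hold w.o.p. on days $1,\dots,T+1$:

- $\|\Lambda_s-\Lambda_j\|_F^2\le C|s-j|$ for all $s,j$.
- $\frac12\mathbf I\preceq|I|^{-1}\sum_{j\in I}F_jF_j^\top\preceq2\mathbf I$ for every interval $I$ of at least $T^{1/4}$ days.
- $\|\mathcal E\|\le C$.

The estimates of this step hold on that event, for all $v\in\mathbb R^N$. For $I\subset[1,T]$, define
$$
\mu_v(I)=\sum_{s\in I}\alpha_s\big[(Y_s^\top v)^2+(e_s^\top v)^2\big].
$$
Since $Y_s=X_s-e_s$ and $\alpha_s\le C/T$,
$$
\mu_v([1,T])\le C\|v\|_H^2.\tag{6}
$$

Let $I$ be an interval of $n\ge T^{1/4}$ days, all within $2n$ days of $s$. Writing $\Lambda_sF_j=Y_j+(\Lambda_s-\Lambda_j)F_j$, we get
$$
|\Lambda_s^\top v|^2\le\frac2n\sum_{j\in I}(F_j^\top\Lambda_s^\top v)^2\le\frac4n\sum_{j\in I}(Y_j^\top v)^2+Cn|v|^2.\tag{7}
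$$
For $s=T+1$, use the last $\lceil\sqrt T\rceil$ days of the window, on which $\alpha_j\ge c/T$. For $s\le T$, use $n=\lceil T^{2/3}\rceil$ and an interval in $(n,T]$, on which $\alpha_j\ge cn/T^2$. Together with (6), these choices give
$$
\Sigma_{T+1}\preceq CT^{1/2}H,\qquad \max_{s\le T}|\Lambda_s^\top v|^2\le CT^{2/3}\|v\|_H^2.\tag{8}
$$

Keep $n=\lceil T^{2/3}\rceil$. The days $s>n$ contribute at most $C(T/n)\,v^\top Av$ to $v^\top Bv$. By (8), the days $s\le n$ contribute at most $C(n/T)T^{2/3}\|v\|_H^2+C|v|^2$. Therefore
$$
B\preceq CT^{1/3}H.\tag{9}
$$

**Step 2: The inflation factor.** For an $N\times T$ matrix $W$, let
$$
g(W)=D^{-1}\operatorname{tr}(\Psi G_W),\qquad G_W=G(WW^\top+\Gamma).
$$
The gradient of $g$ in $W$ is $-2D^{-1}G_W\Psi G_WW$, and $\|G_WW\|^2\le\|G_W\|\le M$. So $g$ is $CT^{-1/2}$-Lipschitz in the Frobenius norm. A change of rank $k$ in $W$ changes $G_W$ by a matrix of rank at most $2k$ and norm at most $M$. It therefore changes $g$ by at most $Ck/T$.

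Let $W$ have columns $\sqrt{\alpha_s}X_s$, and let $W^\circ$ have columns $\sqrt{\alpha_s}e_s$. Freeze the loadings on consecutive blocks of $\lceil T^{1/3}\rceil$ days. On the event of Step 1, this writes $W-W^\circ$ as a matrix of rank at most $CT^{2/3}$ plus a matrix of squared Frobenius norm at most $CT^{1/3}$. Hence $|g(W)-g(W^\circ)|\le CT^{-1/3}$. Applying (G1) to $g(W^\circ)$ now gives $g(W)=\gamma-1+O(T^{-1/3})$ w.o.p.

Given $G$, the Gaussian quadratic form $e_{T+1}^\top Ge_{T+1}/D$ has mean $g(W)$ and variance at most $C/T$. It therefore equals $\gamma-1+O(T^{-1/3})$ w.o.p. By (8),
$$
Y_{T+1}^\top GY_{T+1}/D\le CT^{-1/2}|F_{T+1}|^2\le T^{-1/3}\quad\text{w.o.p.}
$$
Since $1\le\gamma\le C$, the Cauchy–Schwarz inequality bounds the cross term, and
$$
\hat\gamma_{T+1}=\gamma+O(T^{-1/6})\quad\text{w.o.p.}\tag{10}
$$
By stationarity, the same holds for $\hat\gamma_T$.

**Step 3: Parts (b) and (c).** Rescale $\mathcal W$ so that its distance from the origin is one. Then $|w|\ge1$ and $J\le\|H\|$. Thus $J$ and $|w|$ are tame, and
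$$
\mathbf E(w^\top X_{T+1})^2=\mathbf E\,w^\top\Sigma_{T+1}w\ge1/M.
$$
Stationarity gives $\mathbf E\Phi_{T+1}=\mathbf E\Phi_T$. The middle terms of (3) and (4) therefore have equal expectations, so
$$
\mathbf E\frac{(w^\top X_{T+1})^2}{\hat\gamma_{T+1}}\le\mathbf E\,w^\top Bw,\qquad
\mathbf E\frac{w^\top Bw}{1+\rho_T}\le\mathbf E(w^\top X_{T+1})^2 .
$$
By (9), $\rho_T\le CT^{-2/3}$ w.o.p. Together with (10), this proves (b).

The bounds in (c) follow from $0\preceq G^\circ\preceq\Gamma^{-1}$. For flat windows ending on a fixed day $t$,
$$
D^{-1}G^\circ=G\Big(\sum_{k\ge0}\big(1-\tfrac{k+1}T\big)_+e_{t-k}e_{t-k}^\top+\tfrac{T-1}2\,\Gamma\Big).
$$
The argument of $G$ increases with $T$ in the positive semidefinite order, and $G$ reverses that order. This proves (c).

**Step 4: The identity in expectation.** From now on $\mathcal W$ is affine, with $\dim V\ge N/2$. By stationarity and the equality in (3),
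$$
\mathbf E\log\Big(1+\frac{(\omega^\top X_{T+1})^2}{D\hat\gamma_{T+1}}\Big)
=\mathbf E\log\frac{\Phi_{T+1}}J=\mathbf E\log\frac{\Phi_T}J .
$$
Given the loadings and the past, $\omega^\top X_{T+1}$ is $\mathcal N(0,R)$. By (8), its square is at most $T^{2/3}$ w.o.p. By (4) and (9), $S\le CT^{1/3}$ and $\Phi_T/J=1+(S/D)(1+O(T^{-2/3}))$ w.o.p.

Both logarithms are nonnegative and bounded by tame variables. Expanding them and using (10) gives
$$
\mathbf ER=\gamma\,\mathbf ES\,\big(1+O(T^{-1/6})\big)+O(T^{-1}).
$$
In view of (5),
$$
\mathbf ER\ge c,\qquad \mathbf ES\ge c,\qquad \mathbf ER=\gamma\,\mathbf ES\,\big(1+O(T^{-1/6})\big).\tag{11}
$$
It remains to prove that $R$ and $S$ concentrate.

**Step 5: A gradient bound.** Let $P$ be the orthogonal projector onto $V\cap\ker\bar\Lambda^\top$. Its rank $N'$ is at least $N/3$. The first-order condition $U^\top Hw=0$ and the definition of $G$ give
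$$
P\bar\Lambda=0,\qquad PH\omega=0,\qquad PHG=P.\tag{12}
$$

*A comparison inequality for the drift.* For $z=(y,\eta)\in\mathbb R^T\times\mathbb R^r$, put
$$
\zeta(z)=T^{-1/2}\sum_{s\le T}y_s\,\xi_sF_s+\xi_{T+1}\eta\in\mathbb R^N .
$$
Given $F$, the linear map $\zeta$ has i.i.d. Gaussian rows. Their covariance matrix $\mathcal K$ depends only on $F$, and $\operatorname{tr}\mathcal K\le C$ w.o.p. We claim that, w.o.p.,
$$
N\,z^\top\mathcal Kz\le C\big(|P\zeta(z)|^2+|z|^2\big)\quad\text{for all }z.\tag{13}
$$

In a basis of the range of $P$, we can write $P\zeta(z)=\mathcal Z\mathcal K^{1/2}z$, where $\mathcal Z$ is conditionally a standard Gaussian matrix with $N'$ rows. Let $\Pi$ project onto the leading $\lfloor N'/4\rfloor$ eigenvectors of $\mathcal K$, or onto all of them if there are fewer. The trace bound gives $\|\mathcal K(\mathbf I-\Pi)\|\le C/N$. By (G2), w.o.p.,
$$
\|\mathcal Z\mathcal K^{1/2}(\mathbf I-\Pi)\|\le C,\qquad
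|\mathcal Z\mathcal K^{1/2}\Pi z|\ge\tfrac14\sqrt{N'}\,|\mathcal K^{1/2}\Pi z|\quad\text{for all }z.
$$
The triangle inequality yields (13).

*The functionals.* Call a random matrix $Z$ *admissible* if
$$
Zx=T^{-1/2}\sum_{s\le T}y_sY_s+\mathcal Ey'+\Lambda_{T+1}\eta+v_0,
$$
where $(y,y',\eta,v_0)$ is a nonrandom linear function of $x$, of norm at most $C|x|$. Put
$$
f=(1+|Z^\top\omega|^2)^{1/2},\qquad \Theta=\|H^{-1/2}Z\|^2.
$$
We need the three admissible matrices below. The bounds on $\Theta$ follow from (8), (9) and (6).

| Columns of $Z$ | $f^2-1$ | Bound on $\Theta$ |
|---|---|---|
| those of $\Lambda_{T+1}$ and $\Psi^{1/2}$ | $R$ | $CT^{1/2}$ |
| $\sqrt{b_{T-s}}\,X_s$ for $s\le T$ | $S$ | $CT^{1/3}$ |
| $\sqrt{\alpha_s}\,Y_s$ and $\sqrt{\alpha_s}\,e_s$ for $s\in I$ | $\mu_\omega(I)$ | $C$ |

For an integer $n\in[T^{1/4},\sqrt T]$, let $\Delta_n$ be the maximum of $\mu_\omega(I)$ over intervals of at most $2n$ days. We claim that, w.o.p.,
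$$
|\nabla f|^2\le C(\Theta+f^2)\Big(\frac1N+\frac{\Delta_n}n+\frac nT\Big)+CT^{-1/3}.\tag{14}
$$

Differentiating the first-order condition gives $dw=-G\,dA\,w$ and $dJ=w^\top dA\,w$. Set $x=Z^\top\omega/f$, so that $|x|\le1$, and let $(y,y',\eta,v_0)$ correspond to this $x$. Then
$$
df=\omega^\top(dZ)x-q^\top(dA)\omega,\qquad q=GZx+\frac{|Z^\top\omega|^2}{2f}\,\omega .
$$
We have $1+\|q\|_H^2\le C(\Theta+f^2)$. By (12),
$$
P(Zx-Aq)=P\Gamma q,\qquad PA\omega=-P\Gamma\omega.\tag{15}
$$
Also,
$$
q^\top(dA)\omega=\sum_s\alpha_s\big[(X_s^\top\omega)\,q^\top dX_s+(X_s^\top q)\,\omega^\top dX_s\big],\qquad
dX_s=(d\xi_s)F_s+\Lambda_s\,dF_s+de_s .
$$
We treat the three sources of randomness in turn.

*Idiosyncratic returns.* The derivative of $f$ in $e_s$ is
$$
T^{-1/2}y'_s\,\omega-\alpha_s(X_s^\top\omega)q-\alpha_s(X_s^\top q)\omega .
$$
Since $\alpha_s\le C/T$ and $\|\Psi\|\le M$, these derivatives contribute at most $C(1+\|q\|_H^2)/T$ to $|\nabla f|^2$.

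*Loadings.* For $v\in\mathbb R^N$, define $y^v\in\mathbb R^T$ by $y^v_s=\sqrt T\,\alpha_sX_s^\top v$. Then $|y^v|\le C\|v\|_H$, and
$$
PAv=P\zeta(y^v,0)+P\mathcal Ey^v .
$$
Put $z_1=(y-y^q,\eta)$ and $z_2=(y^\omega,0)$. The differential of $f$ in $\xi$ is
$$
\omega^\top(d\zeta)(z_1)-q^\top(d\zeta)(z_2).
$$
The rows of $\xi$ are i.i.d., so the contribution to $|\nabla f|^2$ is at most
$$
2|\omega|^2\,z_1^\top\mathcal Kz_1+2|q|^2\,z_2^\top\mathcal Kz_2 .
$$
By (15),
$$
P\zeta(z_1)=P\big(\Gamma q-\mathcal E(y'-y^q)-v_0\big),\qquad
P\zeta(z_2)=-P\big(\Gamma\omega+\mathcal Ey^\omega\big).
$$
Hence (13) gives $z_1^\top\mathcal Kz_1\le C(1+\|q\|_H^2)/N$ and $z_2^\top\mathcal Kz_2\le C/N$. The loadings therefore contribute at most $C(1+\|q\|_H^2)/N$.

*Factor returns.* The derivative of $f$ in $F_s$ is
$$
T^{-1/2}y_s\Lambda_s^\top\omega-\alpha_s(X_s^\top q)\Lambda_s^\top\omega-\alpha_s(X_s^\top\omega)\Lambda_s^\top q .
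$$
By (8), the first terms contribute at most $CT^{-1/3}$.

Let $I_s=[s,s+n)$, or the last $n$ days of the window if that interval extends beyond $T$. Then $s\in I_s$, and $\alpha_s\le C\alpha_j$ for all $j\in I_s$. So (7) gives
$$
\alpha_s|\Lambda_s^\top v|^2\le\frac Cn\sum_{j\in I_s}\alpha_j(Y_j^\top v)^2+\frac{Cn}T|v|^2.\tag{16}
$$
Taking $v=\omega$ in (16), we bound the second terms by
$$
\sum_s\alpha_s^2(X_s^\top q)^2|\Lambda_s^\top\omega|^2\le C\Big(\frac{\Delta_n}n+\frac nT\Big)\|q\|_H^2 .
$$
For the third terms, take $v=q$ in (16) and exchange the sums:
$$
\sum_s\alpha_s^2(X_s^\top\omega)^2|\Lambda_s^\top q|^2
\le\frac Cn\sum_j\alpha_j(Y_j^\top q)^2\sum_{s:|s-j|<n}\alpha_s(X_s^\top\omega)^2+\frac{Cn}T|q|^2 .
$$
The inner sum is at most $2\Delta_n$, so (6) gives the same bound as for the second terms. This proves (14).

Finally, $d\log J=\omega^\top(dA)\omega$. The same computation with $Z=0$ and $q=-\omega$ applies, because (15) still holds. Thus $|\nabla\log J|^2$ satisfies (14) with $\Theta+f^2$ replaced by one.

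**Step 6: No short period dominates the objective.** The trivial bound $\Delta_n\le C$ does not make (14) small in the case of $R$. We now show that, w.o.p.,
$$
\Delta_n\le CT^{-1/15}\quad\text{for all }n\le\sqrt T.\tag{17}
$$

First apply (14) with $n=\lfloor\sqrt T\rfloor$ and $\Delta_n\le C$. The gradients of $\log J$ and of each $\mu_\omega(I)$ are then at most $CT^{-1/6}$ w.o.p. Write $\bar\mu(I)=\mathbf E\mu_\omega(I)$, which is a measure of total mass at most $C$. By (G1), w.o.p. and for all intervals $I$,
$$
|\log J-\mathbf E\log J|\le T^{-1/15},\qquad|\mu_\omega(I)-\bar\mu(I)|\le T^{-1/15}.\tag{18}
$$

Let $1\le d\le T^{3/5}$, and let primes denote quantities computed on day $T+d$. Since $0\le\alpha_s-\alpha_{s-d}\le Cd/T^2$ for $s\le T$, inequality (9) gives
$$
H'\succeq H-C(d/T)B\succeq(1-CT^{-1/15})H .
$$
Consequently,
$$
J'\ge(1-CT^{-1/15})\|w'\|_H^2=(1-CT^{-1/15})\big(J+\|w'-w\|_H^2\big).
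$$
By stationarity and (18), $J'/J=1+O(T^{-1/15})$ w.o.p. It follows that
$$
\|\omega'-\omega\|_H^2\le CT^{-1/15}\quad\text{w.o.p.}\tag{19}
$$

Let $I\subset(3T^{3/5},T]$ be an interval of at most $2\sqrt T$ days. On $I$ we have $\alpha_s\le C\alpha_{s-d}$. By (6) and (19), w.o.p.,
$$
\mu_\omega(I)\le2\mu_{\omega'}(I)+2\mu_{\omega-\omega'}(I)
\le C\sum_{s\in I}\alpha_{s-d}\big[(Y_s^\top\omega')^2+(e_s^\top\omega')^2\big]+CT^{-1/15}.
$$
By stationarity, the last sum has the same law as $\mu_\omega(I-d)$. Taking expectations gives
$$
\bar\mu(I)\le C\bar\mu(I-d)+CT^{-1/15}.
$$
At least $cT^{1/10}$ of the allowed values of $d$ give pairwise disjoint translates $I-d$. Averaging over them yields $\bar\mu(I)\le CT^{-1/15}$. By (18), the same bound holds for $\mu_\omega(I)$ w.o.p.

On the remaining days $s\le3T^{3/5}$, we have $\alpha_s\le CT^{-2/5}b_{T-s}$. By (9), their total mass under $\mu_\omega$ is at most $CT^{-2/5}(1+S)\le CT^{-1/15}$. This proves (17).

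**Step 7: Conclusion.** Apply (14) with $n=\lfloor T^{7/15}\rfloor$. By (17) and $N\ge T^{2/3}$,
$$
\frac1N+\frac{\Delta_n}n+\frac nT\le CT^{-8/15}\quad\text{w.o.p.}
$$
For both $R$ and $S$ we have $\Theta\le CT^{1/2}$ and $f\ge1$. Hence $|\nabla\log f|^2\le CT^{-1/30}$ w.o.p. By (G1), $\log(1+R)$ and $\log(1+S)$ lie within $T^{-1/65}$ of their means w.o.p.

Since $R$ is tame, $1+R=(1+\mathbf ER)(1+O(T^{-1/65}))$ w.o.p., and likewise for $S$. The lower bounds in (11) then give
$$
R=\mathbf ER\,\big(1+O(T^{-1/65})\big),\qquad S=\mathbf ES\,\big(1+O(T^{-1/65})\big)\quad\text{w.o.p.}
$$
By the identity in (11),
$$
\frac{w^\top\Sigma_{T+1}w}{w^\top Bw}=\frac RS=\gamma\big(1+O(T^{-1/65})\big)\quad\text{w.o.p.}
$$
Together with (10) and $T\ge N/M$, this proves (a). ∎

### A.3 Proof of Corollary 7

A union bound in Theorem 6(a) covers all designs and all test days. This proves (a) and (c).

Given the loadings and the returns up to day $t$, the variable
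$$
\varepsilon_{t+1}=\frac{w_t^\top X_{t+1}}{(w_t^\top\Sigma_{t+1}w_t)^{1/2}}
$$
is standard normal, whichever design is selected. These variables are therefore i.i.d. Since $\mathrm{BS}^2=\tau^{-1}\sum_t\mathrm{VR}_t^2\,\varepsilon_{t+1}^2$, part (b) follows from (a). ∎

### A.4 Proof of Theorem 8

**Step 1: The limiting kernel.** Put $\theta=\theta_0L$ and
$$
k(u,v)=c_0+h^2e^{-\theta|u-v|},\qquad u,v\in[0,1].
$$
The associated integral operator is positive definite and commutes with reflection about $1/2$. It has an orthonormal eigenbasis $(\phi_j)$, with eigenvalues $l_1\ge l_2\ge\cdots>0$, in which each function is even or odd about $1/2$. Infinitely many are even. Put $y_j=\phi_j(0)\int\phi_j$. We show that the eigenvalues are simple, and that
$$
E_K:=1-\sum_{j\le K}y_j>0\quad\text{for every }K.\tag{20}
$$

Let $\varrho=\delta_0+\delta_1+\theta\,dv$. Direct integration gives, for every $u$,
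$$
\int k(u,v)\,\varrho(dv)=c_0(2+\theta)+2h^2=:c_1 .
$$
Integrating this against an eigenfunction $\phi$ with eigenvalue $l$ yields
$$
\phi(0)+\phi(1)=(c_1/l-\theta)\int\phi.\tag{21}
$$
The coefficient is positive, because $l\le\max_u\int k(u,v)\,dv<c_1/\theta$. Integrating the uniformly convergent Mercer expansion of $k(0,\cdot)$ against $\varrho$, and using (21), gives $\sum_jy_j=1$.

The function $\psi=l\phi-c_0\int\phi=h^2\int e^{-\theta|\cdot-v|}\phi(v)\,dv$ satisfies
$$
\psi''=\theta^2\psi-2h^2\theta\phi,\qquad\psi'(0)=\theta\psi(0).\tag{22}
$$
Suppose that $\phi$ is even or odd and that $\phi(0)=0$. Then $\int\phi=0$, by (21) or by oddness. So $\psi=l\phi$ solves a homogeneous second-order equation with zero initial data, and $\phi=0$.

Hence every even eigenfunction has $\phi_j(0)\ne0$, and (21) gives $y_j>0$. Odd eigenfunctions have $y_j=0$. This proves (20).

The same argument shows that each eigenspace contains at most one even and one odd direction. Suppose that it contains both, say $\phi$ even and $\tilde\phi$ odd. By (22), both $\phi'$ and $\tilde\phi$ are odd solutions of $l\chi''=(l\theta^2-2h^2\theta)\chi$. So $\phi'$ is a multiple of $\tilde\phi$. Since $\tilde\phi'(0)=\theta\tilde\phi(0)$, we get $\phi''(0)=\theta\phi'(0)$. For the function $\psi$ belonging to $\phi$, this means $\psi''(0)=\theta^2\psi(0)$. Then (22) forces $\phi(0)=0$, a contradiction. The eigenvalues are therefore simple.

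**Step 2: The sample components.** Take $t=T$, and define $\mathcal T:L^2[0,1]\to\mathbb R^N$ by
$$
\mathcal T\phi=N^{-1/2}\int_0^1\phi(u)\,\Lambda_{T-\lfloor uT\rfloor}\,du .
$$
Given the loadings, $B/N$ is an average of $T$ independent matrices and has mean $\mathcal T\mathcal T^*+\mathbf I/N$. Since $\mathbf E|X_s|^4\le CN^2$, we get $\|B/N-\mathcal T\mathcal T^*\|\to0$ in probability.

Each normalized inner product among the vectors $\Lambda_s$ and $\mathbf 1$ has variance $O(1/N)$. Thus, in probability, $\mathcal T^*\mathcal T\to k$ in Hilbert–Schmidt norm, and
$$
N^{-1/2}\mathcal T^*\mathbf 1\to\beta,\qquad N^{-1/2}\mathcal T^*\Lambda_{T+1}\to k(0,\cdot)\qquad\text{in }L^2[0,1].
$$
The limiting eigenvalues are simple. So for each fixed $j$ we have $\ell_j/N\to l_j$ and, with a suitable sign, $|u_j-l_j^{-1/2}\mathcal T\phi_j|\to0$. Hence
$$
\frac{u_j^\top\mathbf 1}{\sqrt N}\to\frac{\beta\int\phi_j}{\sqrt{l_j}},\qquad
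\frac{u_j^\top\Lambda_{T+1}}{\sqrt N}\to\sqrt{l_j}\,\phi_j(0).
$$
Also $\operatorname{tr}B/N\to1+c_0+h^2=1+\sum_jl_j$, so $\hat\nu^2\to\nu_K^2:=1+\sum_{j>K}l_j$.

**Step 3: The two portfolios.** Let $P_K=\mathbf I-\sum_{j\le K}u_ju_j^\top$. By Step 2,
$$
\mathbf 1^\top P_K\Lambda_{T+1}/N\to\beta E_K\ne0,
$$
and $\mathbf 1^\top P_K\mathbf 1/N$ converges to a constant $d_K$. The Cauchy–Schwarz inequality shows that $d_K>0$.

In operator norm, $(\hat\Sigma^{\rm PCA})^{-1}=\hat\nu^{-2}P_K+O_p(1/N)$. Its GMVP $\hat w$ therefore satisfies
$$
\hat w^\top\Lambda_{T+1}\to\frac{\beta E_K}{d_K},\qquad|\hat w|^2=O_p(1/N),\qquad
N\,\hat w^\top\hat\Sigma^{\rm PCA}\hat w\to\frac{\nu_K^2}{d_K}.
$$
The true variance of $\hat w$ tends to $(\beta E_K/d_K)^2$, and
$$
\frac{\mathrm{VR}_t^2}N\xrightarrow{p}\frac{\beta^2E_K^2}{d_K\nu_K^2}>0 .
$$

For the paired-window portfolio, Theorem 6(a) gives $\mathrm{VR}_t\to1$. Since $c_0>\beta^2$, there is a nonrandom $w_*$ with $\mathbf 1^\top w_*=1$, $\bar\Lambda^\top w_*=0$ and $|w_*|^2=O(1/N)$. Then
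$$
\mathbf EJ\le\mathbf E\,w_*^\top Hw_*\le(1+h^2+M)|w_*|^2=O(1/N).
$$
By Theorem 6(a) and (9), $w^\top\Sigma_{T+1}w\le CT^{1/3}J$ w.o.p. This is $O_p(N^{-2/3})$. ∎

### A.5 Proof of Proposition 9

The rows of $\xi$ are i.i.d. stationary Gaussian processes with covariance $N^{-1}\cos(\pi(t-s)/T)$, so Assumption 5 holds. Rotating $(g_1,g_2)$, we can write
$$
\Lambda_{t+1-k}=\lambda(k/T),\qquad\lambda(u)=v_0+v_1\cos\pi u+v_2\sin\pi u,
$$
where $v_0=\mathbf 1/\sqrt N$ and the Gram matrix of $(v_0,v_1,v_2)$ tends to the identity in probability.

Given the loadings, the returns are independent Gaussian vectors whose covariance norms are $O_p(1)$. Bernstein's inequality on a net of the unit sphere shows that $B_t$ is within $O_p(\sqrt{N/T})$ of its conditional mean in operator norm. Hence
$$
\Big\|B_t-\mathbf I-\int_0^1\lambda(u)\lambda(u)^\top du\Big\|\xrightarrow{p}0 .
$$

The GMVP is continuous in operator norm among uniformly well-conditioned matrices, and $\cos\pi u$ is orthogonal on $[0,1]$ to both $1$ and $\sin\pi u$. Therefore $\sqrt N\,w=v_0-xv_2+o_p(1)$, where $x$ minimizes
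$$
2(1+x^2)+\int_0^1(1-x\sin\pi u)^2du=3-\frac{4x}\pi+\frac52x^2 .
$$
The minimizer is $x=x_0=4/(5\pi)$. Since $\Lambda_{t+1}=v_0+v_1$,
$$
N\,w^\top\Sigma_{t+1}w\to2+x_0^2,\qquad
N\,w^\top B_tw\to2-\frac{4x_0}\pi+\frac32x_0^2=2-\frac72x_0^2 .
$$
Dividing the two limits completes the proof. ∎
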